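# Dominated concentration in operator norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a real random matrix with independent, square integrable entries. We show that the largest variance of a function of $X$ which is 1-Lipschitz in operator norm equals, up to a universal factor, the largest of the corresponding quantities for a single row or column in Euclidean norm and for $X$ in the entrywise maximum norm. No convexity, identical distribution or functional inequality is assumed. For an $n\times n$ matrix of random signs the largest standard deviation is of order $n^{1/4}$. The proof uses a coupling which perturbs the coordinates independently. The same coupling strengthens Talagrand's convex distance inequality, up to its constant. It also shows that, for independent vectors in the unit ball of a Hilbert space, the deviations of every operator norm Lipschitz function of the empirical covariance are governed by the largest eigenvalue.

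*Key words:* Concentration inequalities, random matrices, couplings, convex distance

## 1. Introduction

Throughout, $X=(X_{ij})$ is a real random matrix of any finite size with independent, square integrable entries. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm and $|\cdot|$ for the Euclidean norm. A *line* of a matrix is a row or a column. The letter $c$ denotes positive universal constants.

The *spread* of a random element $Y$ of a normed space is

$$\sup\left\{\sqrt{\operatorname{Var}F(Y)}\;:\;F\text{ is real valued and 1-Lipschitz}\right\}.$$

Its square is the spread constant of Alon et al (1998). Let $\sigma_{\rm op}$ be the spread of $X$ in operator norm, $\sigma_{\max}$ its spread in the norm $\max_{ij}|x_{ij}|$, and $\sigma_{\rm line}$ the largest Euclidean spread of a line of $X$.

We want to determine $\sigma_{\rm op}$. Perturbation bounds for eigenvalues, singular values and iterative algorithms are usually stated in operator norm, and $\sigma_{\rm op}$ measures how much concentration follows from such a bound alone.

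If the entries satisfy a common Poincaré inequality, then $\sigma_{\rm op}$ is bounded independently of the dimension. For discrete entries the standard tool is the following. Let $\mathbf\Omega=\prod_1^n\Omega_k$ carry a product probability $\mu=\otimes_1^n\mu_k$. The convex distance $d_T(\mathbf x,A)$ is the infimum of $\big(\sum_k\Pr\{Y_k\ne x_k\}^2\big)^{1/2}$ over all random elements $\mathbf Y$ of $A\subseteq\mathbf\Omega$.

**Theorem 1** (Talagrand, 1995). *For $t>0$ we have $\mu(A)\,\mu\{d_T(\cdot,A)^2\ge t\}\le e^{-t/4}$.*

This gives concentration for convex Lipschitz functions of bounded entries, and with further work for eigenvalues (Alon et al, 2002; Meckes, 2004). But the convex distance does not control the operator norm. Let $\mathbf x$ be an $n\times n$ sign matrix, and let $A$ consist of the $n$ matrices obtained by negating one row. Then $d_T(\mathbf x,A)\le1$, while the distance in operator norm is $2\sqrt n$, the size of a whole random sign matrix.

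Maurer (2010) proposed to let a simpler variable govern the concentration of a complicated one, with the largest eigenvalue of a Gram matrix governing the others. Our main result is a domination principle of this kind which covers all Lipschitz functions at once, and which is sharp for every choice of entry distributions.

**Theorem 2.** *Let $\Delta=\max\{\sigma_{\rm line},\sigma_{\max}\}$. Then*

$$\Delta\le\sigma_{\rm op}\le c\Delta. \tag{1}$$

*Moreover, the entries can be clipped to deterministic intervals so that the resulting matrix $\tilde X$ satisfies $\mathbb E\|X-\tilde X\|_{HS}^2\le2\Delta^2$ and, for $t>0$ and every $F$ which is 1-Lipschitz in operator norm,*

$$\Pr\left\{|F(\tilde X)-\mathbb EF(\tilde X)|>t\Delta\right\}\le2e^{-t/c}.$$

*Inequality (1) also holds for symmetric matrices with independent entries on and above the diagonal.*

Neither term in $\Delta$ can be omitted. A row of $n$ random signs has $\sigma_{\max}\le1$ and $\sigma_{\rm line}$ of order $n^{1/4}$. An $n\times n$ diagonal matrix of Bernoulli variables with mean $1/n$ has $\sigma_{\rm line}\le n^{-1/2}$ and $\sigma_{\max}$ of order one.

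The closest earlier results concern the size of $X$. The expected operator norm is comparable to the expected largest norm of a line for centered i.i.d. entries (Seginer, 2000) and for centered Gaussian entries (Latała et al, 2018). Seginer showed that this fails for general independent entries. For the spread, Theorem 2 needs no such restriction.

The proof reduces $\sigma_{\rm op}$ to one-dimensional quantities, which are often easy to compute. We write $\asymp$ for equality up to universal factors.

**Corollary 3.** *(i) Let $X_{ij}=a_{ij}\xi_{ij}$, where $\xi_{ij}\in\{0,1\}$ has mean $p_{ij}$. Let $\kappa^4$ be the largest sum of $a_{ij}^4p_{ij}(1-p_{ij})$ along a line. If $\max|a_{ij}|\le2\kappa$, then $\sigma_{\rm op}\asymp\kappa$. The same holds in the symmetric case.*

*(ii) If $X$ is $n\times n$ with entries uniform on $\{1/L,2/L,\dots,1\}$, where $L\ge2$, then $\sigma_{\rm op}\asymp1+n^{1/4}L^{-1/2}$.*

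So for weighted random signs $\sigma_{\rm op}$ is comparable to the largest $\ell_4$-norm of a line of weights. For the adjacency matrix of a graph with independent edges it is comparable to $v^{1/4}$, provided the largest variance $v$ of a degree is at least one. The number of vertices does not enter. For comparison, approximating unweighted signs by Lipschitz functions of Gaussian variables gives the bound $n^{1/3}$, whereas the true order is $n^{1/4}$. These are worst cases over $F$, and particular functions, such as the norm itself, can fluctuate less.

The method is the sequential coupling of Marton (1996) and Talagrand (1996). We exploit the fact that it can be run so that, given the whole starting point, the coordinates move *independently*. This has a consequence for arbitrary product spaces. For $q\in[0,1]^n$ let $S_q\subseteq\{1,\dots,n\}$ contain each $k$ independently with probability $q_k$, and define

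$$\rho(\mathbf x,A)=\inf_{q\in[0,1]^n}\Big(|q|^2+\mathbb E\min_{\mathbf y\in A}\#\{k\notin S_q:x_k\ne y_k\}\Big).$$

**Theorem 4.** *For $t>0$ we have $\mu(A)\,\mu\{\rho(\cdot,A)\ge t\}\le e^{-t/68}$.*

Using the minimizing $\mathbf y$ in the definition of $d_T$ shows that $d_T^2\le2\rho$, so this contains Theorem 1 up to the constant. In the example of the negated rows $\rho$ is of order $n$, by Lemma 8 below, while $d_T\le1$.

For sums we obtain an explicit dominating variable. Let $X_1,\dots,X_n$ be independent random elements of a normed space, let $X_1',\dots,X_n'$ be an independent copy, and put

$$G_t=\sup_{q\in[0,1]^n,\ |q|^2\le t}\ \mathbb E_{S_q}\max_{N\subseteq S_q}\Big\|\sum_{k\in N}(X_k-X_k')\Big\|,$$

where $\|\cdot\|$ is now the norm of that space.

**Corollary 5.** *Let $F$ be 1-Lipschitz and $m$ a median of $F(\sum_kX_k)$. For $t\ge1$ and $s>0$,*

$$\Pr\Big\{\Big|F\Big(\sum_kX_k\Big)-m\Big|>4s\Big\}\le4\Pr\{G_t>s\}+3e^{-t/68}.$$

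**Corollary 6.** *Let $F$ be 1-Lipschitz in operator norm, let $t\ge1$, and let $m$ denote a median of the variable in question.*

*(i) Suppose $|X_{ij}|\le a_{ij}$. Let $a_\infty=\max a_{ij}$ and let $a_{(4)}$ be the largest $\ell_4$-norm of a line of $(a_{ij})$. Then*

$$\Pr\left\{|F(X)-m|>12\big(a_\infty\sqrt t+a_{(4)}t^{1/4}\big)\right\}\le3e^{-t/68}.$$

*(ii) Let $X_1,\dots,X_n$ be independent vectors in the unit ball of a Hilbert space, $C=\sum_kX_k\otimes X_k$ and $\Lambda=\mathbb E\|C\|$. Then*

$$\Pr\left\{|F(C)-m|>12\sqrt{\Lambda t}+16t\right\}\le11e^{-t/68}.$$

When $F$ is the $d$-th eigenvalue $\lambda_d$, part (ii) gives Theorem 4 of Maurer (2010) up to constants. The argument there relies on the bound $D\lambda_d\le4\lambda_{\max}$, where $DF=\sum_k(F-\inf_kF)^2$ and $\inf_k$ is the infimum over the $k$-th argument. That bound fails for $d\ge5$, since $d$ orthonormal vectors have $D\lambda_d=d$ and $\lambda_{\max}=1$. We do not use it. Part (ii) shows that the conclusion survives, and that it extends from eigenvalues to all Lipschitz functions.

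## 2. Proofs

We begin with the coupling and an estimate for operator norms. We then prove Theorem 2 and Corollary 3, and turn to general product spaces at the end. All sets and functions are assumed measurable.

Let $\nu=R\mu$ be a probability measure on $\mathbf\Omega$. Put $R_k=\mathbb E_\mu[R\mid x_1,\dots,x_k]$ and $r_k=R_k/R_{k-1}$, with $r_k=1$ where $R_{k-1}=0$. Under $\nu$ the conditional law of $x_k$ given $\mathbf x_{<k}$ is $r_k(\mathbf x_{<k},\cdot)\mu_k$.

**Lemma 7.** *For each $k$ and $\mathbf x_{<k}$ let $K_k(\mathbf x_{<k};\cdot,\cdot)$ be a Markov kernel on $\Omega_k$ which maps $r_k(\mathbf x_{<k},\cdot)\mu_k$ to $\mu_k$. Let $\mathbf X$ have law $\nu$. Given $\mathbf X$, let the $Y_k$ be independent with laws $K_k(\mathbf X_{<k};X_k,\cdot)$. Then $\mathbf Y$ has law $\mu$.*

**Proof.** For bounded $h_k$ we have $\mathbb E\prod_kh_k(Y_k)=\int\prod_k(r_k\,K_kh_k)\,d\mu$. Only the last factor depends on $x_n$, and integrating it over $x_n$ gives the constant $\int h_nd\mu_n$. Continue with $x_{n-1},\dots,x_1$. □

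**Lemma 8.** *Let $Z$ have independent entries with $|Z_{ij}|\le M$. Put $m_{ij}=\mathbb E|Z_{ij}|$ and $v_{ij}=\mathbb EZ_{ij}^2$. Then*

$$\mathbb E\|Z\|^2\le M^2+\sum_{ij}m_{ij}^2+\Big(\sum_i\Big(\sum_jv_{ij}\Big)^2\Big)^{1/2}+\Big(\sum_j\Big(\sum_iv_{ij}\Big)^2\Big)^{1/2}.$$

**Proof.** The diagonal entries $d_i$ of $ZZ^\top$ satisfy $d_i^2\le M^2d_i+e_i$, where $e_i=\sum_{j\ne j'}Z_{ij}^2Z_{ij'}^2$. Hence $\max_id_i\le M^2+(\sum_ie_i)^{1/2}$, and $\mathbb Ee_i\le(\sum_jv_{ij})^2$. For $i\ne i'$,

$$\mathbb E\Big(\sum_jZ_{ij}Z_{i'j}\Big)^2\le\sum_jv_{ij}v_{i'j}+\Big(\sum_jm_{ij}m_{i'j}\Big)^2.$$

So the off-diagonal part of $ZZ^\top$ has expected squared Hilbert–Schmidt norm at most $\sum_j(\sum_iv_{ij})^2+(\sum_{ij}m_{ij}^2)^2$. Add the two parts and use Jensen's inequality. □

We will represent each entry as $T(U)$, where $T$ is nondecreasing and $U$ has the uniform distribution $\lambda$ on $I=(0,1)$. Call $u,v\in I$ *close* if both $u/v$ and $(1-u)/(1-v)$ lie in $[1/3,3]$. A nondecreasing $T:I\to\mathbb R$ is *$b$-regular* if $|T(u)-T(v)|\le b$ for all close $u,v$.

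Let $\mathcal G$ be the set of functions $g:I\to[-1/2,1/2]$ with integral zero. For $g\in\mathcal G$ the increasing bijection $\tau_g(u)=u+\int_0^ug$ maps $(1+g)\lambda$ to $\lambda$, and $\tau_g(u)$ is close to $u$. For $M>0$ define

$$w_T(g)=\int_0^1\big(T(\tau_gu)-T(u)\big)^2(1+g(u))\,du,\qquad\theta_M(T)=\sup_{g\in\mathcal G}\Big(\frac{w_T(g)}{M^2}-\|g\|_2^2\Big)\ge0.$$

Regularity is the type of condition used by Bobkov and Houdré (2000) for the maximum norm. The number $\theta_M$ is the defect in a transport–chi-square inequality of the kind studied by Jourdain (2012).

The next lemma is the main step. A small perturbation is not removed by moving every point a little. Instead we amplify it to a size determined by $\theta_M$, and apply the resulting transport with small probability.

**Lemma 9.** *Let $T$ be $M$-regular and $\theta=\theta_M(T)$. Let $f:I\to[-1/10,1/10]$ have integral zero, and put $\epsilon=\|f\|_2$. There is a Markov kernel $K$ which maps $(1+f)\lambda$ to $\lambda$ and moves points only to close points, such that $s_p(u)=\int|T(v)-T(u)|^pK(u,dv)$ satisfies*

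$$\int s_1^2\,(1+f)\,d\lambda\le cM^2\epsilon^2,\qquad\int s_2\,(1+f)\,d\lambda\le cM^2\big(\epsilon^2+\epsilon\sqrt\theta\big). \tag{2}$$

**Proof.** Assume $\epsilon>0$. By a *flow* we mean a finite positive measure $\gamma$ on close pairs, with absolutely continuous marginals. Let $\partial\gamma$ be the density of its first marginal minus that of its second.

Consider the step which sends $u<1/4$ to $2u$, sends $u>3/4$ to $2u-1$, and sends any point of $I_0=[1/4,3/4]$ to a uniform point of $I_0$. It joins only close points. It acts on densities by

$$PJ=P_0J+2\Big(\int_{I_0}J\Big)1_{I_0},\qquad P_0J(v)=\begin{cases}J(v/2)/2&\text{for }v<1/2,\\ J((1+v)/2)/2&\text{for }v>1/2.\end{cases}$$

The operator $P$ preserves integrals and has norm at most $3/2$ on $L_2$ and $L_\infty$. The norms of $P_0$ on these spaces are at most $2^{-1/2}$ and $1/2$. Thus $J=\sum_{l\ge0}P_0^lf$ satisfies

$$\|J\|_2\le4\epsilon,\qquad\|J\|_\infty\le1/5.$$

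Integrating $J-P_0J=f$ shows that $\int_{I_0}J=0$, so $J-PJ=f$.

Let $\alpha=\min\{1/4,\epsilon/\sqrt\theta\}$, with $\alpha=1/4$ if $\theta=0$. Split $J=J'+J''$, where $J'=J1\{|J|\le\alpha/5\}$. Then

$$g:=\frac{J'-PJ'}{\alpha}\in\mathcal G,\qquad\|g\|_2\le\frac{10\epsilon}\alpha,\qquad\|J''\|_1\le\frac{80\epsilon^2}\alpha.$$

Let $\gamma'$ be the law of $(u,\tau_gu)$ under $(1+g)\lambda$, so that $\partial\gamma'=g$. Let $\gamma''$ carry $J''_+\lambda$ forwards along the above step, and carry $(PJ''_-)\lambda$ backwards along it to $J''_-\lambda$. Then $\partial\gamma''=J''-PJ''$. The first marginal of $\gamma''$ has density $h=J''_++PJ''_-$, with

$$\|h\|_\infty\le1/2,\qquad\|h\|_2\le10\epsilon,\qquad\|h\|_1\le80\epsilon^2/\alpha.$$

The flow $\gamma=\alpha\gamma'+\gamma''$ has $\partial\gamma=f$, and the density of its first marginal is at most $3/8+1/2\le1+f$. Adding the missing mass on the diagonal gives a coupling of $(1+f)\lambda$ and $\lambda$. Let $K$ be its kernel. By regularity,

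$$(1+f)s_p\le\alpha(1+g)|T\circ\tau_g-T|^p+M^ph.$$

Since $w_T(g)\le M^2(100\epsilon^2/\alpha^2+\theta)$, we obtain

$$\int s_1^2(1+f)\,d\lambda\le c\big(\alpha^2w_T(g)+M^2\|h\|_2^2\big)\le cM^2(\epsilon^2+\alpha^2\theta),$$

$$\int s_2(1+f)\,d\lambda\le\alpha w_T(g)+M^2\|h\|_1\le M^2\big(180\epsilon^2/\alpha+\alpha\theta\big).$$

Now (2) follows from $\alpha\sqrt\theta\le\epsilon$ and $1/\alpha\le4+\sqrt\theta/\epsilon$. □

**Proposition 10.** *Let $X_{ij}=T_{ij}(U_{ij})$ with independent uniform $U_{ij}$. Suppose that every $T_{ij}$ is $M$-regular and that the sum of the $\theta_M(T_{ij})$ along each line is at most one. If $F$ is 1-Lipschitz in operator norm, then for $t>0$*

$$\Pr\{|F(X)-\mathbb EF(X)|>tM\}\le2e^{-t/c}.$$

**Proof.** Regular functions grow at most logarithmically at $0$ and $1$, so $F(X)$ is integrable. We first show that, for a universal $c_1$,

$$\mathbb E|F-\mathbb EF|\le c_1M. \tag{3}$$

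Enumerate the positions $(i,j)$ by a single index $k$, and let $\mu$ be the uniform distribution on the corresponding cube. Put $\zeta=\operatorname{sign}(F-\mathbb EF)$, $R=1+(\zeta-\mathbb E\zeta)/50$ and $\nu=R\mu$. Then

$$\mathbb E|F-\mathbb EF|=50\,(\mathbb E_\nu F-\mathbb E_\mu F). \tag{4}$$

The function $f_k=r_k-1$ is bounded in absolute value by $1/24$ and has integral zero in $u_k$. Let $\epsilon_k^2=\int f_k^2\,du_k$, which depends on $\mathbf u_{<k}$, and let $H=\sum_k\epsilon_k^2$. By orthogonality of martingale differences,

$$\mathbb E_\nu H=\sum_k\mathbb E_\mu\frac{(R_k-R_{k-1})^2}{R_{k-1}}\le2\operatorname{Var}_\mu R\le1.$$

Apply Lemma 7 with the kernels of Lemma 9. This couples $\mathbf U$ of law $\nu$ with $\mathbf V$ of law $\mu$. Given $\mathbf U$, the matrix $Z$ with entries $Z_k=T_k(V_k)-T_k(U_k)$ has independent entries bounded by $M$. We apply Lemma 8 conditionally, with

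$$m_k=\mathbb E[|Z_k|\mid\mathbf U],\qquad v_k=\mathbb E[Z_k^2\mid\mathbf U].$$

Both depend only on $\mathbf U_{\le k}$, and $v_k\le Mm_k$. The first bound in (2) gives

$$\mathbb E\sum_km_k^2\le cM^2,\qquad\mathbb E\sum_kv_k^2\le cM^4. \tag{5}$$

Let $\bar v_k=\mathbb E[v_k\mid\mathbf U_{<k}]$ and $H_i=\sum_j\epsilon_{ij}^2$. The second bound in (2), Cauchy–Schwarz and the hypothesis on row $i$ give $\sum_j\bar v_{ij}\le cM^2(H_i+\sqrt{H_i})$. Therefore

$$\mathbb E\Big(\sum_i\Big(\sum_j\bar v_{ij}\Big)^2\Big)^{1/2}\le cM^2\,\mathbb E\big(H+\sqrt H\big)\le cM^2.$$

The $v_k-\bar v_k$ are martingale differences, so by (5)

$$\mathbb E\sum_i\Big(\sum_j(v_{ij}-\bar v_{ij})\Big)^2\le\mathbb E\sum_kv_k^2\le cM^4.$$

The same two estimates hold for columns. Lemma 8 now yields $\mathbb E\|Z\|^2\le cM^2$. Since $\mathbb E_\nu F-\mathbb E_\mu F\le\mathbb E\|Z\|$, (3) follows from (4).

To obtain the tail bound we pass to maxima, as Bobkov and Houdré (2000) do. A block diagonal matrix made of $2^l$ independent copies of $X$ satisfies the hypotheses with the same $M$. The maximum $F_l$ of the values of $F$ on the blocks is 1-Lipschitz, so it obeys (3). If $F_l'$ is an independent copy, then

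$$\mathbb EF_{l+1}-\mathbb EF_l=\tfrac12\mathbb E|F_l-F_l'|\le c_1M.$$

By Markov's inequality $F_l\le\mathbb EF+(l+2)c_1M$ with probability at least $1/2$. By independence of the blocks,

$$\Pr\{F>\mathbb EF+(l+2)c_1M\}\le2^{-l}\quad\text{for all integers }l\ge0.$$

The same holds for $-F$, and adjusting the constant completes the proof. □

The hypothesis on the defects is also necessary, and a single line already detects its failure. That concentration of product measures forces transport inequalities is an idea of Gozlan (2009). We need a version in fixed dimension.

**Lemma 11.** *Let $T_1,\dots,T_n$ be $b$-regular and $M\ge4b$. If $\sum_j\theta_M(T_j)>1$, then the vector $(T_j(U_j))_j$, with independent uniform $U_j$, has Euclidean spread at least $M/(8e)$.*

**Proof.** Choose $g_j\in\mathcal G$ such that $w_j=w_{T_j}(g_j)$ satisfies $w_j\ge M^2\|g_j\|_2^2$ and $\sum_jw_j>M^2$. Each $w_j$ is at most $b^2$. After replacing some $g_j$ by zero we may therefore assume that $W=\sum_jw_j$ lies in $[M^2,2M^2]$. Then $\sum_j\|g_j\|_2^2\le2$.

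The set $\Gamma_j=\{(T_j(u),T_j(\tau_{g_j}u)):u\in I\}$ is a monotone subset of the plane. It is therefore cyclically monotone, and lies in the subdifferential of a convex function $\phi_j$ (Rockafellar, 1970, Theorem 24.8). On the product of the ranges of the $T_j$ define the finite functions

$$\Phi(x)=\sum_j\big(x_j^2-2\phi_j(x_j)\big),\qquad\Psi(y)=\sum_j\big(2\phi_j^*(y_j)-y_j^2\big),$$

where $\phi_j^*$ is the convex conjugate. Young's inequality gives

$$\Phi(x)-\Psi(y)\le|x-y|^2, \tag{6}$$

with equality if $(x_j,y_j)\in\Gamma_j$ for all $j$.

Let the $V_j$ be independent with densities $1+g_j$, and put $\xi_j=T_j(V_j)$ and $\eta_j=T_j(\tau_{g_j}V_j)$. The law $\pi$ of $\eta$ is the law in the statement. The variable $|\xi-\eta|^2$ has mean $W$ and variance at most $b^2W$. By Chebyshev's inequality it is at least $M^2/2$ with probability at least $3/4$.

Let $m$ be a median of $\Psi(\eta)$, and put

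$$A=\{\Phi\ge m+M^2/2\},\qquad B=\{\Psi\le m\}.$$

The equality case of (6) shows that $\Pr\{\xi\in A\}\ge1/4$. The joint density of the $V_j$ has squared $L_2$-norm $\prod_j(1+\|g_j\|_2^2)\le e^2$, so Cauchy–Schwarz gives $\pi(A)\ge1/(16e^2)$. Also $\pi(B)\ge1/2$, and by (6) the two sets are at distance at least $M/\sqrt2$.

Every square integrable $G$ satisfies

$$\operatorname{Var}G\ge\Pr\{G=0\}\,\mathbb EG^2, \tag{7}$$

again by Cauchy–Schwarz. Hence the distance to $B$ has variance at least $M^2/(64e^2)$ under $\pi$. □

**Proof of Theorem 2.** The operator norm dominates the norm of every line and every entry, so $\Delta\le\sigma_{\rm op}$. For the upper bound assume $\Delta>0$. Index the entries by $k$ and write $X_k=Q_k(U_k)$, where $Q_k$ is the quantile function.

We first remove the irregular parts of the tails. Among the numbers $p=3^{-l}/2$, $l\ge0$, let $p_k$ be the largest with

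$$Q_k(p)-Q_k(p/3)>10\Delta,$$

and let $p_k=0$ if there is none. Define $p_k'$ in the same way from $Q_k(1-p/3)-Q_k(1-p)$.

We claim that $\sum_kp_k\le1/8$. Otherwise there is a set $N$ of indices with $p_k>0$ and $1/8<\sum_{k\in N}p_k\le5/8$. The function

$$G=\max_{k\in N}\,(Q_k(p_k)-X_k)_+$$

is 1-Lipschitz in the maximum norm. It vanishes with probability at least $3/8$, and it exceeds $10\Delta$ with probability at least $1-e^{-1/24}\ge1/25$. By (7) its variance is at least $3\Delta^2/2$, a contradiction. Likewise $\sum_kp_k'\le1/8$.

Clip $X_k$ to the interval $[Q_k(p_k),Q_k(1-p_k')]$, with no clipping on a side where the corresponding number is zero. The result is $\tilde X_k=T_k(U_k)$, where $T_k$ increases by at most $10\Delta$ on each of the cells $[p/3,p]$ and $[1-p,1-p/3]$. Close points lie in the same or in adjacent cells, so $T_k$ is $20\Delta$-regular.

Let $E_k=X_k-\tilde X_k$. The function $\max_k|E_k|$ is 1-Lipschitz in the maximum norm and vanishes with probability at least $3/4$. By independence and (7),

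$$\frac34\sum_k\mathbb EE_k^2\le\sum_k\mathbb E\big[E_k^2\,1\{E_l=0\text{ for all }l\ne k\}\big]\le\mathbb E\max_kE_k^2\le\frac43\Delta^2.$$

Thus $\mathbb E\|X-\tilde X\|_{HS}^2\le2\Delta^2$.

Clipping is a Euclidean contraction, so every line of $\tilde X$ has spread at most $\Delta$. Take $M=80\Delta$. Since $M/(8e)>\Delta$, Lemma 11 shows that the $\theta_M(T_k)$ sum to at most one along each line. Proposition 10 now gives the tail bound for $F(\tilde X)$. Together with $|F(X)-F(\tilde X)|\le\|X-\tilde X\|_{HS}$ this proves (1).

In the symmetric case apply (1) to the upper triangular part $X^\triangle$, whose $\Delta$ is at most that of $X$. The matrix $X$ is the image of $X^\triangle$ under $Y\mapsto Y+Y^\top-\operatorname{diag}Y$, which is 3-Lipschitz in operator norm. □

**Proof of Corollary 3.** For the upper bounds we verify the hypotheses of Proposition 10. If $u$ has density $1+g$, the probability that $u$ and $\tau_gu$ lie on different sides of a point $u_0$ is

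$$\Big|\int_0^{u_0}g\Big|\le\sqrt{u_0(1-u_0)}\,\|g\|_2.$$

In case (i), dropping indices, this gives $w_T(g)\le a^2\sqrt{p(1-p)}\,\|g\|_2$. Hence $\theta_M(T)\le a^4p(1-p)/(4M^4)$, and we can take $M=2\kappa$. The symmetric case reduces to the triangular part as before.

In case (ii) put $\epsilon=\|g\|_2$. The displacement $|T(\tau_gu)-T(u)|$ is at most $\epsilon+1/L$, and summing over the $L-1$ jumps shows that its mean is at most $\epsilon$. So $w_T(g)\le\epsilon^2+\epsilon/L$, and $\theta_M(T)\le1/(2L^2M^4)$ when $M^2\ge2$. Take $M=2+n^{1/4}L^{-1/2}$.

For the lower bounds let $\ell$ satisfy $|\ell(x)-\ell(y)|\le\|x-y\|^2$ on the support of $X$, and let $m$ be a median of $\ell$. The functions $\sqrt{(\ell-m)_\pm}$ have 1-Lipschitz extensions and vanish with probability at least $1/2$. By (7) and Hölder's inequality,

$$\sigma_{\rm op}^2\ge\frac14\mathbb E|\ell-m|\ge\frac18\mathbb E|\ell-\mathbb E\ell|\ge\frac{(\operatorname{Var}\ell)^{3/2}}{8\,\big(\mathbb E(\ell-\mathbb E\ell)^4\big)^{1/2}}.$$

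In case (i) let $\ell$ be the sum of $a_{ij}^2\xi_{ij}$ along an extremal line. It has variance $\kappa^4$ and fourth central moment at most $19\kappa^8$.

In case (ii) let $\ell=L^{-1}\sum_jX_{1j}$, which gives $\sigma_{\rm op}^2\ge\sqrt n/(cL)$. A single entry gives $\sigma_{\rm op}\ge1/4$. □

We now return to a general product space. For $\mathbf x,\mathbf x'\in\mathbf\Omega$ and $N\subseteq\{1,\dots,n\}$ let $\mathbf x^N$ agree with $\mathbf x'$ on $N$ and with $\mathbf x$ elsewhere.

**Lemma 12.** *Let $\mu(B)>0$. Let $\mathbf X$ have law $\mu(\cdot\mid B)$, and let $\mathbf X'$ be independent of $\mathbf X$ with law $\mu$. There is $q=q(\mathbf X,\mathbf X')\in[0,1]^n$ such that $\mathbf X^{S_q}$ has law $\mu$, where $S_q$ is drawn conditionally on $(\mathbf X,\mathbf X')$, and*

$$\mathbb Ee^{|q|^2/17}\le\mu(B)^{-1/2}.$$

**Proof.** Take $R=1_B/\mu(B)$. Fix $k$ and the past, write $r=r_k(\mathbf X_{<k},\cdot)$, and set

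$$q_k=\big(1-r(X_k')/r(X_k)\big)_+.$$

Replacing $X_k$ by $X_k'$ with probability $q_k$ moves the mass $(r(x)-r(y))_+\,\mu_k(dx)\mu_k(dy)$ from $x$ to $y$. The net loss of density at $x$ is $\int(r(x)-r(y))\mu_k(dy)=r(x)-1$. So this kernel maps $r\mu_k$ to $\mu_k$, and Lemma 7 gives the first assertion.

For $s>0$ and $0\le z\le1$, minimizing over $s$ shows that

$$\frac{(1-s)^2+(1-zs)^2}{s}\ge2\sqrt{2(1+z^2)}-2(1+z)\ge\frac{(1-z)^2}2\ge\frac{(1-z^2)^2}8.$$

Apply this with $s=\sqrt{r(x)}$ and $zs=\sqrt{r(y)}$ on the set $\{r(y)<r(x)\}$. Writing $\beta=\int\sqrt r\,d\mu_k$, we get by symmetry

$$\iint\sqrt{r(x)}\,q_k^2\,d\mu_kd\mu_k\le8\int(1-\sqrt r)^2d\mu_k=16(1-\beta).$$

Since $e^{q_k^2/17}\le1+q_k^2/16$, the conditional expectation of $r(X_k)^{-1/2}e^{q_k^2/17}$ given the past is at most $\beta+(1-\beta)=1$. The product of these variables over $k$ therefore has expectation at most one, and it equals $\mu(B)^{1/2}e^{|q|^2/17}$. □

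The last lemma covers a member of a family by a random set, up to a small remainder. Statements of this form also drive the fragmentation method for thresholds (Park and Pham, 2024). The one we need follows from an entropy estimate.

**Lemma 13.** *Let $\mathcal N$ be a family of subsets of $\{1,\dots,n\}$ with $\Pr\{S_q\in\mathcal N\}>0$, and let $q_k'=\min\{1,2q_k\}$. Then*

$$\mathbb E\min_{N\in\mathcal N}\#(N\setminus S_{q'})\le-\ln\Pr\{S_q\in\mathcal N\}.$$

**Proof.** Let $N$ have the law of $S_q$ conditioned on $\mathcal N$, and let $p_k$ be the conditional probability of $k\in N$ given the earlier coordinates. Generate $N$ and $S_{q'}$ sequentially from the same independent uniform variables. Then $\mathbb E\#(N\setminus S_{q'})=\sum_k\mathbb E(p_k-2q_k)_+$.

The variational inequality for the relative entropy of Bernoulli distributions gives

$$p_k\le KL(p_k,q_k)+\ln\big(1+(e-1)q_k\big),$$

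so $(p_k-2q_k)_+\le KL(p_k,q_k)$. By the chain rule, $\sum_k\mathbb E\,KL(p_k,q_k)=-\ln\Pr\{S_q\in\mathcal N\}$. □

**Proof of Theorem 4 and Corollary 5.** Fix $A$ and define

$$\rho'(\mathbf x,\mathbf x')=\inf_q\Big(|q|^2+\mathbb E\min_{N:\,\mathbf x^N\in A}\#(N\setminus S_q)\Big)\ge\rho(\mathbf x,A),$$

where an empty minimum is infinite. Apply Lemma 12 to a set $B$ of positive measure, and put $\pi=\Pr\{\mathbf X^{S_q}\in A\mid\mathbf X,\mathbf X'\}$. Lemma 13 gives $\rho'\le4|q|^2-\ln\pi$. Since $\pi\le\pi^{1/68}$,

$$\mu(A)=\mathbb E\pi\le\Pr\{\rho'(\mathbf X,\mathbf X')<t\}+\mu(B)^{-1/2}e^{-t/68}. \tag{8}$$

For $B=\{\rho(\cdot,A)\ge t\}$ the first term vanishes. This proves Theorem 4.

For the corollary regard $F$ as a function of the summands, and take $B=\{F\le m\}$ and $A=\{F>m+4s\}$. Suppose that $\mathbf x\in B$ and $\rho'(\mathbf x,\mathbf x')<t$. Then there are $q$ with $|q|^2\le t$ and a random set $N$ with $\mathbf x^N\in A$ and $\mathbb E\#(N\setminus S_q)\le t$.

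Split $N\setminus S_q$ into as few pieces of size at most $\lfloor t\rfloor$ as possible. The expected number of pieces is at most three. The indicator of each piece is admissible in the definition of $G_t$. Therefore

$$4s<\mathbb E\Big\|\sum_{k\in N}(x_k-x_k')\Big\|\le G_t+3G_t.$$

So $\rho'<t$ implies $G_t>s$. As $\mu(B)\ge1/2$, (8) yields $\mu(A)\le2\Pr\{G_t>s\}+\sqrt2e^{-t/68}$, where the probability now refers to $\mu\otimes\mu$. Apply the same argument to $-F$. □

**Proof of Corollary 6.** (i) Write $X$ as the sum of its single-entry matrices. Let $Z$ have entries $a_{ij}$ on $S_q$ and zero elsewhere. The maximum in the definition of $G_t$ is at most $2\|Z\|$. For $|q|^2\le t$, Lemma 8 and Cauchy–Schwarz give

$$\mathbb E\|Z\|^2\le(1+t)a_\infty^2+2\sqrt t\,a_{(4)}^2.$$

Hence $G_t\le3(a_\infty\sqrt t+a_{(4)}t^{1/4})$, and Corollary 5 applies.

(ii) Fix vectors $x_k$ in the unit ball, with $C(\mathbf x)=\sum_kx_k\otimes x_k$, and let $|q|^2\le t$. The operator $\sum_{k\in S_q}x_k\otimes x_k$ dominates the corresponding sum over any subset of $S_q$, and it has the same norm as the Gram matrix of $(x_k)_{k\in S_q}$. We separate the diagonal of this matrix and use $q_jq_k\le(q_j^2+q_k^2)/2$ and $\sum_k\langle x_j,x_k\rangle^2\le\|C(\mathbf x)\|$. This gives

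$$\mathbb E\Big\|\sum_{k\in S_q}x_k\otimes x_k\Big\|\le1+\Big(\sum_{j\ne k}q_jq_k\langle x_j,x_k\rangle^2\Big)^{1/2}\le1+\sqrt{t\|C(\mathbf x)\|}.$$

Thus $G_t\le2+\sqrt{t\|C(\mathbf X)\|}+\sqrt{t\|C(\mathbf X')\|}$.

Let $G=\|C\|$ and let $u$ be a leading unit eigenvector. Then $G-\inf_kG\le\langle u,x_k\rangle^2\le1$, so $DG\le G$. For bounded functions with this property Maurer (2006) shows that

$$\Pr\{G\ge\mathbb EG+z\}\le\exp\Big(\frac{-z^2}{2\mathbb EG+z}\Big)\quad\text{for }z>0.$$

With $z=\Lambda+t$ this gives $\Pr\{G>2\Lambda+t\}\le e^{-t/3}$. Consequently $\Pr\{G_t>3\sqrt{\Lambda t}+4t\}\le2e^{-t/3}$, and the result follows from Corollary 5. □

## References

N. Alon, R. Boppana, J. Spencer, 1998. An asymptotic isoperimetric inequality. *Geometric and Functional Analysis* 8: 411–436.

N. Alon, M. Krivelevich, V. H. Vu, 2002. On the concentration of eigenvalues of random symmetric matrices. *Israel Journal of Mathematics* 131: 259–267.

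S. G. Bobkov, C. Houdré, 2000. Weak dimension-free concentration of measure. *Bernoulli* 6: 621–632.

N. Gozlan, 2009. A characterization of dimension free concentration in terms of transportation inequalities. *Annals of Probability* 37: 2480–2498.

B. Jourdain, 2012. Equivalence of the Poincaré inequality with a transport-chi-square inequality in dimension one. *Electronic Communications in Probability* 17, no. 43.

R. Latała, R. van Handel, P. Youssef, 2018. The dimension-free structure of nonhomogeneous random matrices. *Inventiones Mathematicae* 214: 1031–1080.

K. Marton, 1996. A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis* 6: 556–571.

A. Maurer, 2006. Concentration inequalities for functions of independent variables. *Random Structures and Algorithms* 29: 121–138.

A. Maurer, 2010. Dominated concentration. *Statistics and Probability Letters* 80: 683–689.

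M. W. Meckes, 2004. Concentration of norms and eigenvalues of random matrices. *Journal of Functional Analysis* 211: 508–524.

J. Park, H. T. Pham, 2024. A proof of the Kahn–Kalai conjecture. *Journal of the American Mathematical Society* 37: 235–243.

R. T. Rockafellar, 1970. *Convex Analysis*. Princeton University Press.

Y. Seginer, 2000. The expected norm of random matrices. *Combinatorics, Probability and Computing* 9: 149–166.

M. Talagrand, 1995. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS* 81: 73–205.

M. Talagrand, 1996. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* 6: 587–600.
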